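# Keeping Score: Optimal Dimension-Free Bounds for Private Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private dimension reduction for a matrix $A\in\mathbb R^{m\times n}$ whose rows have norm at most one and belong to different individuals. Dwork, Talwar, Thakurta and Zhang proposed to escape the ambient dimension $n$ by privately finding the principal subspace of $A$. They proved that this step itself loses variance $\widetilde\Theta(\sqrt n)$ per component.

We show that the dependence on $n$ comes entirely from *publishing* the subspace. Our mechanism keeps the subspace secret and publishes a map that takes each row to its approximate coordinates in it. On every input, it loses variance $\widetilde O(\sqrt{r_\epsilon}/\epsilon)$ per component, where $r_\epsilon$ is the largest $r$ with $\sigma_r^2\ge\sqrt r/\epsilon$. The bound does not involve $n$, and needs no eigengap, incoherence or distributional assumption.

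The bound is optimal up to logarithmic factors under every upper bound on the spectrum, even for jointly private mechanisms. The map must be nonlinear: on inputs where our loss is polylogarithmic, every private linear map can be made to lose $\Omega(m^{1/3})$.

## 1 Introduction

Data with very many attributes often has only a few directions that matter. Principal component analysis (PCA) exploits this by writing $A\approx ZV^T$. The $k$ orthonormal columns of $V$ span the principal subspace, and the rows of $Z=AV$ are the *scores* of the individuals. Regression, clustering and visualization are then carried out on the scores.

This is especially attractive under differential privacy, where errors tend to grow with the dimension. Dwork, Talwar, Thakurta and Zhang [15] set out to make private algorithms pay only for the inherent dimension of their input. Their plan had two steps: publish a private approximation to $V$, and then run a private algorithm on the unpublished scores. They determined the cost of the first step, and it is discouraging for the plan. About $\sqrt n$ variance per component must be lost, even when $A$ is a rank one matrix plus noise of constant spectral norm.

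The second step, however, needs much less than $V$. It needs a public rule $\phi$, which we call an *encoder*, that turns a row into its scores. We ask what it costs to publish such a rule. The answer is governed by a quantity that we call the *private rank*:
$$r_\epsilon(A)=\max\{r:\ \sigma_r^2\ge \sqrt r/\epsilon\},$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A$. We set $r_\epsilon=1$ if no $r$ qualifies.

**Removing the Dimension:** We privately compute an approximate singular value decomposition of $A$, with error $\widetilde O(\sqrt{r_\epsilon}/\epsilon)$ on the scale of $A^TA$. The singular values and the encoder are published, and the right singular vectors are not. The secret subspace satisfies the worst-case variance bound of [15] with $r_\epsilon$ in place of $n$, and so do the scores.

For every $r\ge1$ we have $r_\epsilon\le\max\{r,\epsilon^2\sigma_{r+1}^4\}$. Thus only the spectral norm of the noise matters, and its total energy does not. Suppose each row is a point of an unknown $r$-dimensional subspace plus independent spherical noise of length $1/2$, and $n\ge m$. Then $\sigma_{r+1}=O(1)$ with high probability, so $r_\epsilon=O(r)$, even if noise accounts for almost all of the variance. For arbitrary data, $\sum_i\sigma_i^2\le m$ gives $r_\epsilon\le\max\{1,(\epsilon m)^{2/3}\}$.

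**Light Rows First:** Adding independent noise of standard deviation $s$ to the entries of a principal vector perturbs each score by about $s$, whatever $n$ is. The total damage is $ms^2$, and $s$ must cover the most influential row. If influence is spread evenly, the damage is negligible. If it is concentrated, the noise that protects a few rows drowns the scores of all the others.

We therefore serve the rows in $O(\log m)$ stages. In each stage a convex-concave game produces a stable surrogate for the principal projector, together with a test that identifies the rows of small influence. At least half of the allowed number of rows is eliminated from later stages. The remaining rows need more noise, but there are fewer of them to suffer it.

**Optimality:** We prove a matching lower bound for mechanisms that need not publish anything, and only hand each individual its own scores. We also prove that treating different rows differently is necessary. Take constant $\epsilon$ and $n=\Theta(m)$, and consider inputs of constant private rank. Publishing the top direction costs $\widetilde\Omega(m^{1/2})$ by [15]. A linear encoder costs $\Omega(m^{1/3})$. Our encoder costs $\mathrm{polylog}(m)$.

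**What Is Not Released:** The encoder serves tasks whose answers are predictions, labels, or statistics of the scores. It does not provide a map back to $\mathbb R^n$. For tasks that require one, the lower bound of [15] remains in force.

Section 2.5 compares these results with earlier work.

## 2 Preliminaries

### 2.1 Notations and definitions

The rows of $A$, written as column vectors, are $a_1,\dots,a_m$, with $\|a_i\|\le1$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Singular values beyond the rank are zero. The top $k$ left and right singular vectors of $A$ form $U_k$ and $V_k$. The projector onto the column space of $Z$ is $P_Z$, and $P^\perp=I-P$.

Throughout, $m\ge2$, $0<\epsilon<1$ and $0<\delta<1/2$. The notation $\widetilde O$ in our bounds hides only powers of $\log m$ and $\log(1/\delta)$.

Two matrices are *neighbors* if one is obtained from the other by setting a row to zero. This models removing an individual when $m$ is a public bound on the number of individuals.

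**Definition 1** (Differential privacy [13, 24]). *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(A)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal O]+\delta$ for all neighbors $A,A'$ and events $\mathcal O$. A mechanism with output in $\mathbb R^{m\times k}$ is jointly $(\epsilon,\delta)$-differentially private if this holds whenever $A,A'$ differ in row $i$ and $\mathcal O$ does not depend on row $i$ of the output.*

For a map $\phi:\mathbb R^n\to\mathbb R^k$, let $\phi(A)$ have rows $\phi(a_i)$. If $\phi$ is produced privately, then $\phi(A)$ is jointly private [20]. Moreover, once $\phi$ is fixed, each individual affects one row of $\phi(A)$. Any private algorithm may therefore be run on $\phi(A)$, and ordinary composition applies.

**Definition 2** (Loss). *For $Z\in\mathbb R^{m\times k}$, let $\mathsf{loss}_k(A,Z)=\sum_{i\le k}\sigma_i^2-\|P_ZA\|_F^2$.*

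Equivalently, the loss is the amount by which $\min_D\|A-ZD\|_F^2$ exceeds the error of the best rank $k$ approximation. It is nonnegative.

### 2.2 Background on matrix analysis

A matrix with $d$ columns is a *normalized Gaussian* if its entries are independent $\mathcal N(0,1/d)$. The following facts are standard consequences of Gordon's inequality and Gaussian concentration; see [17, Section 10] and [32].

**Fact 3.** *Let $\Gamma$ be a normalized Gaussian with $d$ columns. For fixed $M$, $v$ and $U$, each of the following fails with probability at most $2e^{-d/128}$.*

1. $\|M\Gamma\|_2\le2\|M\|_2+\|M\|_F/\sqrt d$. *In particular, $\|\Gamma\|_2\le3$ if $\Gamma$ is square.*
2. $\|M\Gamma\|_F\le2\|M\|_F$.
3. $\frac34\|v\|^2\le\|\Gamma^Tv\|^2\le\frac54\|v\|^2$.
4. *If $U$ has at most $d/16$ columns and they are orthonormal, then $U^T\Gamma$ has a right inverse of norm at most $2$.*

**Theorem 4** (Araki–Yamagami [1]). *For matrices $M,M'$ of the same shape,*
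$$\|(MM^T)^{1/2}-(M'M'^T)^{1/2}\|_F\le\sqrt2\,\|M-M'\|_F.$$

We also use Weyl's inequality and the following form of the sin-$\Theta$ theorem [8]. If $\Pi,\Pi'$ project onto the top $k$ eigenvectors of symmetric matrices $C,C'$, then
$$(\lambda_k(C)-\lambda_{k+1}(C'))\,\|\Pi'^\perp\Pi\|_2\le\|C-C'\|_2 .$$

### 2.3 Basic tools in differential privacy

We need the Gaussian mechanism under adaptive composition, with sensitivities that are bounded only with high probability.

**Lemma 5.** *Consider a mechanism with $T$ rounds. In round $t$ it may publish fresh random coins. It then publishes $f_t(A,H_t)+\mathcal N(0,s_t^2I)$, where $H_t$ is everything published so far, and $s_t$ and the dimension are determined by $H_t$. Let $\tau=\sqrt{2T\ln(2.5/\delta)}/\epsilon$. Suppose that for every ordered pair of neighbors $(A,A')$, with probability at least $1-\delta/2$ over the run on $A$,*
$$\|f_t(A,H_t)-f_t(A',H_t)\|\le s_t/\tau\quad\text{for all }t.$$
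*Then the mechanism is $(\epsilon,\delta)$-differentially private.*

*Proof.* Modify the run on $A$ so that it uses $f_t(A',H_t)$ in any round where the inequality fails. The modified run can be coupled to agree with the true one with probability at least $1-\delta/2$.

Given any history, the modified run and the run on $A'$ differ by a shift of at most $1/\tau$ standard deviations. By composition of Gaussian differential privacy [9], they are no easier to distinguish than $\mathcal N(0,1)$ and $\mathcal N(\sqrt T/\tau,1)$. These two distributions are $(\epsilon,\delta/2)$-indistinguishable [13, Theorem A.1]. □

### 2.4 Summary of main results

**Main Result 1** (Theorems 6 and 11, informal version). *There is a polynomial-time $(\epsilon,\delta)$-differentially private mechanism that publishes an encoder with the following property. For every $A$, with probability $1-\delta$, there is an orthonormal system $\widehat V$ such that, for all $k$, the first $k$ scores $Z_k$ satisfy*
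$$\|Z_k-A\widehat V_k\|_2^2=\widetilde O(\sqrt{r_\epsilon}/\epsilon),\qquad \|A-Z_k\widehat V_k^T\|_2^2\le\sigma_{k+1}^2+\widetilde O(\sqrt{r_\epsilon}/\epsilon),$$
$$\mathsf{loss}_k(A,Z_k)=\widetilde O(k\sqrt{r_\epsilon}/\epsilon).$$

When the rows are sampled independently from a distribution, the spectral norm approximation extends to a fresh sample, up to a constant factor (Theorem 12).

**Main Result 2** (Theorems 14 and 15, informal version).

1. *Fix any matrix $A_0$ and any $k$ up to a constant fraction of $r_\epsilon(A_0)$. Every jointly private mechanism has loss $\Omega(k\sqrt{r_\epsilon(A_0)}/\epsilon)$ on some matrix whose singular values are at most those of $A_0$.*
2. *Every private linear encoder has loss $\Omega((m/\epsilon^2)^{1/3})$, already for $k=1$, on some matrix with $r_\epsilon=O(1)$.*

### 2.5 Detailed comparison to prior work

**Methods that publish a subspace [15, 29, 31].** The Gaussian mechanism loses $\widetilde O(k\sqrt n/\epsilon)$ [15]. The hard instances of [15] for $k=1$ have $\sigma_2=O(1)$, by Lemma 28 there. Hence no method that publishes a subspace can have a bound like ours.

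Singhal and Steinke [29] remove the dimension when the data lies in, or extremely near, a subspace. Tsfadia [31] shows that, for small $k$, a dimension-free sample size requires $\sigma_{k+1}/\sigma_k$ to be about $n^{-1/2}$ or smaller. Sharper rates are known in statistical models [26, 5, 12, 16], and they too depend polynomially on $n$.

**Coherence [19, 18, 11, 28, 25].** A line of work beginning with Hardt and Roth obtains better bounds for incoherent matrices, often under weaker notions of adjacency. Recent results protect whole rows [28, 25]. The rank $k$ guarantee of [25] requires an eigengap of $\widetilde\Omega(\sqrt n/\epsilon)$. We assume no incoherence: our stages privately divide an arbitrary matrix into parts that behave incoherently.

**Joint privacy and prediction [27, 22, 21, 2].** Letting individuals combine public information with their own rows goes back to McSherry and Mironov [27], and was formalized in [24, 20]. Jointly private matrix completion [22] returns rows in $\mathbb R^n$ and pays for $n$. Jain and Thakurta [21] observed that noise in a linear predictor has a dimension-free effect on its predictions. The quantity $(m/\epsilon^2)^{1/3}$ appears as the worst-case total privacy cost of least squares in [2].

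**Borrowed techniques.** Our sketch is a noisy randomized range finder [17]; see [19] for an earlier private one. Matrix entropy was used to score outliers in [10], and reweighting a few rows was used to reduce coherence in [7]. Stability from strong convexity is standard for minimizers [6] and saddle points [33]. Section 4 adapts the posterior view of generalization [23] to matrices. The lower bounds use clusters of fingerprinting codes [4] as in [15], analyzed by the integration by parts of [14, 3].

## 3 Private Singular Value Decomposition with a Secret Subspace

A truncated singular value decomposition is a way of writing $A=ZV^T+N$ in which $Z^TZ$ is diagonal, $Z^TN=0$, and $N$ is small. Our main theorem provides all three properties up to one error $\Lambda$. In its statement and proof we append zero columns to $A$ if necessary, so that $\widehat V$ has room for its columns. This affects neither the singular values nor the loss.

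**Theorem 6.** *Algorithms 1 and 2 together are $(\epsilon,\delta)$-differentially private. They output an encoder $\phi:\mathbb R^n\to\mathbb R^p$, a diagonal matrix $\widehat C$ with nonincreasing nonnegative entries, and a number $\Lambda$. For every $A$, the following holds with probability at least $1-\delta$. There is a matrix $\widehat V$ with $p$ orthonormal columns such that $Z=\phi(A)$ and $N=A-Z\widehat V^T$ satisfy*
$$\|N\|_2^2\le\Lambda,\qquad\|Z^TN\|_2\le\Lambda,\qquad\|Z^TZ-\widehat C\|_2\le\Lambda.\tag{1}$$
*Moreover $p=O((r_\epsilon+\log(m/\delta))\log m)$, $\ \sup_a\|\phi(a)\|^2=O(\log m)$, and*
$$\Lambda=O\!\left(\frac{\sqrt{r_\epsilon+\log(m/\delta)}}{\epsilon}\,\log^{5/2}m\,\sqrt{\log(1/\delta)}\right).$$

We use the parameters
$$L=\lceil2\ln m\rceil,\qquad \ell=\lceil\ln(m/\delta)\rceil,\qquad \tau=\sqrt{2(2L+3)\ln(2.5/\delta)}/\epsilon,\qquad d(r)=c_1(r+\ell),$$
where $c_1$ is a sufficiently large absolute integer constant. Note that $L\ge2$, $e^{-L/2}\le1/m$, and $2^L>m$.

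### 3.1 A stable surrogate for the principal projector

Fix $\lambda\ge1$, $\theta>0$, and a set $\mathcal I$ of rows of $A$. Put $\mu=\lambda/L$ and $\nu=\min\{1,\sqrt\theta\}$. Define
$$\rho(x)=\begin{cases}x&x\le\theta,\\2\sqrt{\theta x}-\theta&x>\theta.\end{cases}$$
The function $\rho$ is concave and continuously differentiable. The function $t\mapsto\rho(t^2)$ is convex and nondecreasing on $[0,\infty)$, and is $2\nu$-Lipschitz on $[0,1]$.

For symmetric matrices with $0\preceq Y\preceq I$ and $e^{-L}I\preceq G\preceq I$, let
$$\Phi(Y,G)=\sum_{i\in\mathcal I}\rho\big(a_i^T(I-Y)G(I-Y)a_i\big)+\lambda\|Y\|_F^2-\lambda\operatorname{tr}G-\mu\operatorname{tr}(G\ln G-G).$$
The minimizing player $Y$ tries to reproduce the rows. The maximizing player $G$ looks for directions in which the residuals are large. The function $\rho$ limits the influence of any one row on either player.

The function $\Phi$ is strictly convex in $Y$ and strictly concave in $G$, on compact convex domains. It therefore has a unique saddle point $(Y,G)$. We set $K=G^{1/2}(I-Y)$ and call $\|Ka\|^2$ the *load* of a row $a$.

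**Lemma 7** (Stability). *Adding or removing one row changes each of $Y$ and $K$ by at most $2\nu L/\lambda$ in Frobenius norm.*

*Proof.* Let $\Phi'=\Phi+f$, where $f$ is the term of the additional row, and let $(Y',G')$ be its saddle point. Put $x=\|Y-Y'\|_F$ and $y=\|G^{1/2}-G'^{1/2}\|_F$. Optimality of $Y$ and of $G$ gives
$$\Phi(Y',G)-\Phi(Y,G)\ge\lambda x^2,$$
$$\Phi(Y,G)-\Phi(Y,G')\ge\mu\operatorname{tr}(G'\ln G'-G'\ln G-G'+G).$$

Let $(g_s,u_s)$ and $(g'_t,u'_t)$ be the eigenpairs of $G$ and $G'$. The last trace equals
$$\sum_{s,t}\langle u_s,u'_t\rangle^2\Big(g'_t\ln\frac{g'_t}{g_s}-g'_t+g_s\Big)\ \ge\ \sum_{s,t}\langle u_s,u'_t\rangle^2\big(\sqrt{g'_t}-\sqrt{g_s}\big)^2=y^2,$$
where we used $\ln z\ge2(1-z^{-1/2})$. Hence
$$\Phi(Y',G)-\Phi(Y,G')\ge\mu(x^2+y^2).\tag{2}$$

In the same way, $\Phi'(Y,G')-\Phi'(Y',G)\ge\mu(x^2+y^2)$. Adding the two inequalities gives
$$\mu(x+y)^2\le f(Y,G')-f(Y',G)\le2\nu\,\|G'^{1/2}(I-Y)-G^{1/2}(I-Y')\|_2\le2\nu(x+y).$$
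So $x+y\le2\nu/\mu$. Finally, $\|K-K'\|_F\le x+y$. □

**Lemma 8** (Structure). *Suppose $\sigma_{r+1}^2\le\lambda/2$. Let $B$ consist of the rows in $\mathcal I$ whose load is at most $\theta$. There is an orthogonal projector $P$ of rank at most $r$, commuting with $Y$, such that*

1. $\|B(I-Y)\|_2^2\le\lambda$;
2. $\|BP^\perp\|_2^2\le\lambda/2$ *and* $\|P^\perp Y\|_F\le1$;
3. $\sum_{i\in\mathcal I}\min\{\|Ka_i\|^2,\theta\}\le r\lambda+1$.

*Proof.* Let $w_i=\rho'(\|Ka_i\|^2)\in(0,1]$ and $C_w=\sum_{i\in\mathcal I}w_ia_ia_i^T$. The rows of $B$ have weight one, so $B^TB\preceq C_w\preceq A^TA$.

Let $\Phi_w$ be $\Phi$ with its first sum replaced by $\operatorname{tr}(G(I-Y)C_w(I-Y))$, where $C_w$ is held fixed. This function is also strictly convex-concave, and has the same gradient as $\Phi$ at $(Y,G)$. So $(Y,G)$ is its unique saddle point.

If $u$ is a unit eigenvector of $C_w$, then $\Phi_w$ is invariant under conjugating both arguments by $I-2uu^T$. By uniqueness, $Y$ and $G$ commute with this reflection. Thus $C_w$, $Y$ and $G$ have a common eigenbasis.

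Let $\kappa,y,g$ be their eigenvalues on one basis vector, and put $z=(1-y)^2\kappa$. Optimizing $\Phi_w$ in $y$ and in $g$ separately gives
$$y=\frac{g\kappa}{\lambda+g\kappa},\qquad g=\min\Big\{1,\ \exp\frac{z-\lambda}{\mu}\Big\}.$$
If $z\ge\lambda$, then $g=1$, and so $z=\kappa\lambda^2/(\lambda+\kappa)^2\le\lambda/4$, a contradiction. Therefore $(I-Y)C_w(I-Y)\preceq\lambda I$, which proves part 1.

Let $P$ project onto the basis vectors with $\kappa>\lambda/2$. There are at most $r$ of them, and $\|BP^\perp\|_2^2\le\lambda/2$. On every other basis vector we have $z\le\lambda/2$, so $g\le e^{-L/2}\le1/m$. Since $\operatorname{tr}C_w\le m$, the sum of $g\kappa$ over those vectors is at most one. As $y\le g\kappa$, part 2 follows.

For part 3, note that $\min\{x,\theta\}\le x\rho'(x)$. Hence the sum in question is at most
$$\sum_iw_i\|Ka_i\|^2=\operatorname{tr}(G(I-Y)C_w(I-Y))=\sum gz\le r\lambda+1.\qquad\square$$

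### 3.2 Sketching the rows in stages

Lemma 8 says that most rows have small load, and that $Y$ describes those rows well. We publish noisy sketches of $Y$ and $K$. The second sketch lets each row find out whether the first is meant for it.

---
**Algorithm 1** Staged sketching

**Input:** matrix $A$ and privacy parameters $\epsilon,\delta$.

1. Publish $\hat s_i=\sigma_i^2+\mathcal N(0,\tau^2)$ for $i\le m$, and set $\hat s_{m+1}=0$. Let $r\ge1$ be least such that $\hat s_{r+1}\le2\tau\sqrt{d(r)}$.
2. Set $d=d(r)$, $\ \lambda=250\,\tau L\sqrt d$, $\ p=Ld$, and $\mathcal I_1=[m]$.
3. For $j=1,\dots,L$:
   - Set $m_j=2^{1-j}m$, $\ \theta_j=12d\lambda/m_j$, and $\nu_j=\min\{1,\sqrt{\theta_j}\}$.
   - Compute $Y_j,K_j$ from the rows in $\mathcal I_j$, with parameters $\lambda,\theta_j$.
   - Draw independent $n\times d$ normalized Gaussians $\Omega_j,E_j,E'_j$. Publish $\Omega_j$ and
   $$W_j=Y_j\Omega_j+\tfrac{\nu_j}4E_j,\qquad T_j=K_j^T\Omega_j+\tfrac{\nu_j}4E'_j.$$
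   - Say that $a$ *passes* stage $j$ if $\|T_j^Ta\|^2\le\theta_j/2$. Let $\mathcal I_{j+1}$ be the rows of $\mathcal I_j$ that do not pass.
4. Output $\psi:\mathbb R^n\to(\mathbb R^d)^L$, defined as follows. If $j$ is the first stage that $a$ passes, block $j$ of $\psi(a)$ is $W_j^Ta$, scaled down to norm $2$ if it is longer, and the other blocks are zero. If $a$ passes no stage, $\psi(a)=0$.
---

**The good event.** The analysis of the two algorithms, including the privacy proof for one fixed neighbor, invokes Fact 3 a total of $O(mL)$ times. Each time, the fixed matrix or vector is determined before the Gaussian is drawn, and the Gaussian has at least $c_1\ell$ columns. We also require $|\hat s_i-\sigma_i^2|\le\tau\sqrt{c_1\ell}$ for all $i$. For large enough $c_1$, a union bound shows that all of these hold with probability at least $1-\delta/2$, for every input. We work on this event for the rest of Section 3.

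**Lemma 9.** *We have $r\le r_\epsilon$. Moreover, for $X=\psi(A)$ there is a matrix $D_0$ with*
$$\|D_0\|_2^2\le4L,\qquad\|A-XD_0\|_2^2\le64L\lambda.$$

*Proof.* By definition, $\sigma_{r_\epsilon+1}^2<\sqrt{r_\epsilon+1}/\epsilon\le\tau\sqrt{d(r_\epsilon)}$. So $r_\epsilon$ meets the condition in Step 1, and $r\le r_\epsilon$. Also $\sigma_{r+1}^2\le3\tau\sqrt d\le\lambda/2$, so Lemma 8 applies in every stage.

*Every row passes some stage.* We show by induction that $|\mathcal I_j|\le m_j$. Fix a stage, and drop the subscript $j$ from its matrices and from $\theta,\nu$. By Fact 3(3), for each row $a$ in $\mathcal I_j$, the quantity $\|T^Ta\|^2$ lies between $3/4$ and $5/4$ times
$$\|Ka\|^2+\nu^2\|a\|^2/16.$$
Consequently a row that passes has load at most $\theta$, and a row that does not pass has load at least $\theta/6$. By Lemma 8(3),
$$|\mathcal I_{j+1}|\le6(r\lambda+1)/\theta\le6d\lambda/\theta=m_j/2.$$
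Since $2^L>m$, the set $\mathcal I_{L+1}$ is empty.

*Decoding one stage.* Let $\bar Y=(Y^2+\nu^2I/16)^{1/2}$. Then $W=\bar Y\Gamma$ for a normalized Gaussian $\Gamma$. By Fact 3(3), $\|W^Ta_i\|<2$ for all $i$, so no row is scaled down in Step 4.

Take $B$ and $P$ from Lemma 8. They are determined before the coins of this stage are drawn, and every row of $\mathcal I_j$ that passes is a row of $B$. Write $P=UU^T$ with $U$ orthonormal. Let $J$ be the right inverse of $U^T\Gamma$ given by Fact 3(4), and set
$$D_j=JU^T\bar Y^{-1}Y,$$
with $D_j=0$ if $P=0$. Then $\|D_j\|_2\le2$. Since $P$ commutes with $Y$, we have $PWD_j=PY$. Therefore
$$B-BWD_j=B(I-Y)+BP^\perp Y-(BP^\perp\bar Y)\,\Gamma D_j.\tag{3}$$

The first two terms have norms at most $\sqrt\lambda$ and $\sqrt{\lambda/2}$. For the third, Lemma 8(2) gives $\|BP^\perp\bar Y\|_2\le\sqrt\lambda$ and
$$\|BP^\perp\bar Y\|_F^2=\|BP^\perp Y\|_F^2+\frac{\nu^2}{16}\|BP^\perp\|_F^2\le\frac\lambda2+\frac{\theta m_j}{16}\le d\lambda.$$
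This is where the growth of the noise is offset by the fall in the number of rows. By Fact 3(1), the third term in (3) has norm at most $6\sqrt\lambda$. Hence $\|B-BWD_j\|_2\le8\sqrt\lambda$, and the same bound holds for any subset of the rows of $B$.

*Combining the stages.* Stack $D_1,\dots,D_L$ to form $D_0$. The squared spectral norm of a stack is at most the sum of the squared spectral norms of its blocks. Apply this to $D_0$, and to the rows of $A-XD_0$ grouped by stage. □

### 3.3 Restoring the geometry

The sketch $X$ determines $A$ up to a small error, but each stage uses its own distorted coordinates. To align them we use the ridge regression decoder $D$. We release information about $D$ only up to a rotation of $\mathbb R^n$, which requires just a $p\times p$ matrix.

---
**Algorithm 2** Calibration

**Input:** $A$, and $\psi,\lambda,p$ from Algorithm 1. Below, $E,E'$ are independent $p\times p$ matrices of standard Gaussians.

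1. Compute $X=\psi(A)$, $\ S=X^TX+\lambda I$, and $D=S^{-1}X^TA$.
2. Publish $S+4\tau E$, and let $\widehat S$ be its symmetric part.
3. Let $M=\widehat SD$. Publish $\widehat M=(MM^T)^{1/2}+F$, where $F=81\tau\sqrt L\,E'$.
4. Diagonalize $\widehat M^T\widehat S^{-1}\widehat M=O\widehat CO^T$, with $O$ orthogonal and the entries of $\widehat C$ nonincreasing. Set $R=\widehat S^{-1}\widehat MO$. (If $\widehat S$ is not positive definite, set $R=\widehat C=0$.)
5. Output $\phi(a)=R^T\psi(a)$, the matrix $\widehat C$, and $\Lambda=125L\lambda$.
---

**Lemma 10.** *We have $\|D\|_2\le9\sqrt L$, $\ \|A-XD\|_2\le9\sqrt{L\lambda}$, $\ \|\widehat S-S\|_2\le\lambda/4$, and $\|F\|_2\le\lambda$.*

*Proof.* For a unit vector $v$, the vector $Dv$ minimizes $\|Av-Xz\|^2+\lambda\|z\|^2$ over $z$. By Lemma 9, the choice $z=D_0v$ has value at most $68L\lambda$. This gives the first two bounds.

By Fact 3(1), $\|E\|_2$ and $\|E'\|_2$ are at most $3\sqrt{Ld}$. The last two bounds follow from $\lambda=250\tau L\sqrt d$. □

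#### 3.3.1 Privacy analysis

There are $2L+3$ noisy releases, and the output is a function of them. We check the hypothesis of Lemma 5 for neighbors $(A,A')$. Primed quantities are computed from $A'$ with the same published history.

*The spectrum.* Adding a row increases each $\sigma_i^2$ by a nonnegative amount, and these amounts sum to at most one. So the $\ell_2$ sensitivity is at most one.

*The stages.* Given the history, membership of a row in $\mathcal I_j$ depends only on that row. Zero rows do not contribute to $\Phi$. By Lemma 7 and Fact 3(2), each of $Y_j\Omega_j$ and $K_j^T\Omega_j$ changes by at most $4\nu_jL/\lambda$ in Frobenius norm. The noise has standard deviation $\nu_j/(4\sqrt d)$, which is more than $15\tau$ times this amount.

*The matrix $S$.* Let $a$ be the row in which the inputs differ, and let $x=\psi(a)$. Since $\psi(0)=0$, we have $S'=S\pm xx^T$, and $\|xx^T\|_F\le4$.

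*The matrix $M$.* Subtracting $S'D=X^TA\pm xx^TD$ from $S'D'=X^TA\pm xa^T$ gives
$$D'-D=\pm S'^{-1}x\,(a-D^Tx)^T.$$
Since $S'\succeq\lambda I$ and $\|\widehat S-S'\|_2\le\lambda/4+4\le\lambda/2$, we have $\|\widehat SS'^{-1}\|_2\le3/2$. Hence
$$\|M'-M\|_F\le\tfrac32\cdot2\cdot(1+18\sqrt L)\le57\sqrt L.$$
By Theorem 4, $(MM^T)^{1/2}$ changes by at most $81\sqrt L$.

We used Lemma 10 only for the run on $A$, as Lemma 5 permits. This proves the privacy claim of Theorem 6.

#### 3.3.2 Utility analysis

Take a polar decomposition $M=(MM^T)^{1/2}Q$ with $QQ^T=I_p$, and define $\widehat V=Q^TO$. Then $Z=XR$ and
$$R\widehat V^T=\widehat S^{-1}\widehat MQ=D+\widehat S^{-1}FQ.\tag{4}$$

Lemma 10 gives $\|\widehat S^{-1}\|_2\le4/(3\lambda)$ and $\|S\widehat S^{-1}\|_2\le4/3$. We also have $\|XS^{-1}\|_2\le1/(2\sqrt\lambda)$ and $\|X^TXS^{-1}\|_2\le1$. It follows that
$$\|X\widehat S^{-1}\|_2\le1/\sqrt\lambda,\qquad\|X^TX\widehat S^{-1}\|_2\le4/3,\qquad\|R\|_2\le9\sqrt L+4/3\le10\sqrt L.$$

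By (4), $N=(A-XD)-X\widehat S^{-1}FQ$. So $\|N\|_2\le10\sqrt{L\lambda}$.

The normal equations give $X^T(A-XD)=\lambda D$. Therefore
$$X^TN=\lambda D-X^TX\widehat S^{-1}FQ,$$
which has norm at most $10\sqrt L\,\lambda$. Hence $\|Z^TN\|_2=\|R^TX^TN\|_2\le100L\lambda$.

Finally, $\widehat C=R^T\widehat SR$, so
$$\|Z^TZ-\widehat C\|_2\le\|R\|_2^2\,\|X^TX-\widehat S\|_2\le125L\lambda.$$

This proves (1). We have $\|\phi(a)\|\le20\sqrt L$ for all $a$, and the bounds on $p$ and $\Lambda$ follow from $r\le r_\epsilon$. The proof of Theorem 6 is complete. □

**Running time.** As is usual for the Gaussian mechanism, we count real arithmetic operations and Gaussian samples. Apart from linear algebra, the mechanism solves $L$ explicit convex-concave problems. By the argument for (2), an inverse polynomial duality gap gives $Y_j$ and $K_j$ to Frobenius accuracy $\nu_j/(\lambda m)$, and the ellipsoid method achieves this in polynomial time. An error of this size at most doubles the sensitivities in Step 3 of Algorithm 1. By Fact 3(2), it moves $W_j$ and $T_j$ by at most $2\nu_j/(\lambda m)$. Both effects are within the slack in the constants above.

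### 3.4 Variance, low-rank approximation and subspace closeness

Let $Z_k$ and $\widehat V_k$ denote the first $k$ columns of $Z$ and $\widehat V$, and let $\phi_k$ denote the first $k$ coordinates of $\phi$. If $k\ge p$, first extend $Z$, $\phi$ and $\widehat C$ by zeros, and $\widehat V$ by further orthonormal columns. This preserves (1).

**Theorem 11.** *Whenever (1) holds, the following hold for all $k$.*

1. $\|A^TA-\widehat V\widehat C\widehat V^T\|_2\le4\Lambda$ *and* $\|Z_k-A\widehat V_k\|_2^2\le\Lambda$.
2. $\|A\widehat V_k\|_F^2\ge\|AV_k\|_F^2-8k\Lambda$ *and* $\mathsf{loss}_k(A,Z_k)\le9k\Lambda$.
3. $\|A-Z_k\widehat V_k^T\|_2^2\le\sigma_{k+1}^2+8\Lambda$.
4. *If $g=\sigma_k^2-\sigma_{k+1}^2\ge10\Lambda$, then*
$$\|\widehat V_k\widehat V_k^T-V_kV_k^T\|_2\le\frac{7\Lambda}g,\qquad\|P_{Z_k}-U_kU_k^T\|_2\le\frac{10\Lambda}g+\frac{\sqrt{2\Lambda}}{\sigma_k}.$$

*Proof.* For part 1, expand $A^TA$ using $A=Z\widehat V^T+N$, and note that $A\widehat V_k-Z_k=N\widehat V_k$. Weyl's inequality then gives $|\widehat C_{ii}-\sigma_i^2|\le4\Lambda$.

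For part 2, these two facts give
$$\|A\widehat V_k\|_F^2\ge\sum_{i\le k}\widehat C_{ii}-4k\Lambda\ge\sum_{i\le k}\sigma_i^2-8k\Lambda.$$
Moreover,
$$\|P_{Z_k}A\|_F^2\ge\|P_{Z_k}A\widehat V_k\|_F^2=\|A\widehat V_k\|_F^2-\|P_{Z_k}^\perp N\widehat V_k\|_F^2\ge\|A\widehat V_k\|_F^2-k\Lambda.$$

For part 3, write $A-Z_k\widehat V_k^T=Z_{>k}\widehat V_{>k}^T+N$. Its squared norm is at most
$$\|Z_{>k}\|_2^2+2\|Z^TN\|_2+\|N\|_2^2\le\widehat C_{k+1,k+1}+4\Lambda\le\sigma_{k+1}^2+8\Lambda.$$

For part 4, recall that $\|\Pi-\Pi'\|_2=\|\Pi'^\perp\Pi\|_2$ for projectors of equal rank. The sin-$\Theta$ theorem bounds the first distance by $4\Lambda/(g-4\Lambda)\le7\Lambda/g$. Next,
$$(I-U_kU_k^T)Z_k=A(I-V_kV_k^T)\widehat V_k-(I-U_kU_k^T)N\widehat V_k$$
has norm at most $7\sigma_{k+1}\Lambda/g+\sqrt\Lambda$. The least eigenvalue of $Z_k^TZ_k$ is at least $\sigma_k^2-5\Lambda\ge\sigma_k^2/2$. Dividing by its square root gives the second bound. □

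This completes the two-step plan of [15]. A private algorithm run on $Z$ works in dimension $\widetilde O(r_\epsilon)$, with rows of norm $\widetilde O(1)$. Every linear predictor $w$ on the original data has a counterpart $\widehat V^Tw$ on $Z$, of no larger norm, with $\|Aw-Z\widehat V^Tw\|^2\le\Lambda\|w\|^2$.

## 4 Encoding Fresh Rows

The encoder is also accurate for individuals who were not in the data. The usual generalization theorems for private queries do not apply directly, because the error involves the non-private matrix $\widehat V$. We avoid this by comparing second moment matrices, which controls all decoders at once.

**Theorem 12.** *Let the $2m$ rows of $A$ and $A^\circ$ be drawn independently from one distribution on the unit ball, and run the mechanism on $A$. With probability at least $1-(8m+2)\delta$, for all $k$,*
$$\|A^\circ-\phi_k(A^\circ)\widehat V_k^T\|_2^2\le32\,\sigma_{k+1}^2(A)+O(\Lambda).$$

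*Proof.* Draw pairs $(a_i^0,a_i^1)$ and uniform bits $b_i$. Put $a_i^{b_i}$ in $A$ and the other member in $A^\circ$. Condition on the pairs. Flipping $b_i$ takes two neighboring steps, so $\phi$ is $(2\epsilon,4\delta)$-differentially private as a function of the bits.

Let $\mathcal B$ be the event that $\Pr[b_i=0\mid\phi,b_{<i}]<1/20$. Privacy gives
$$\tfrac{19}{20}\Pr[\mathcal B]\le\Pr[\mathcal B,\,b_i=1]\le e^2\Pr[\mathcal B,\,b_i=0]+2\delta\le\tfrac{e^2}{20}\Pr[\mathcal B]+2\delta.$$
So $\Pr[\mathcal B]\le4\delta$. By symmetry and a union bound, all of these conditional probabilities lie in $[1/20,19/20]$, except with probability $8m\delta$.

Now condition on $\phi$ as well. Let $\beta^2=1+\sup_a\|\phi(a)\|^2$ and $f(a)=(a,\phi(a))/\beta$. Put $X_i=f(a_i^{b_i})f(a_i^{b_i})^T$, viewed as an operator on the span of the $2m$ vectors $f(a_i^0),f(a_i^1)$. Write $\mathbb E_{i-1}$ for expectation given $b_{<i}$. Since $0\preceq X_i\preceq I$,
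$$\ln\mathbb E_{i-1}e^{-X_i}\preceq-(1-1/e)\,\mathbb E_{i-1}X_i.$$

For fixed symmetric $H$ and random symmetric $X$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\ln\mathbb Ee^X}$ [30]. It follows that
$$\operatorname{tr}\exp\sum_{i\le t}\big((1-1/e)\,\mathbb E_{i-1}X_i-X_i\big)$$
is a supermartingale whose initial value is at most $2m$. By Markov's inequality, except with probability $\delta$,
$$(1-1/e)\sum_i\mathbb E_{i-1}X_i\preceq\sum_iX_i+\ln(2m/\delta)I.$$

Together with the bound on the conditional probabilities, this yields
$$f(A^\circ)^Tf(A^\circ)\preceq32\,f(A)^Tf(A)+32\ln(2m/\delta)I.$$
Evaluate both sides at $(v,-\widehat V_k^Tv,0)$ for a unit vector $v$. We obtain
$$\|A^\circ-\phi_k(A^\circ)\widehat V_k^T\|_2^2\le32\,\|A-Z_k\widehat V_k^T\|_2^2+64\beta^2\ln(2m/\delta).$$
On the event of Theorem 6 we have $\beta^2=O(L)$, and $\ln(2m/\delta)=O(\tau\sqrt d)$. So the last term is $O(\Lambda)$, and Theorem 11(3) finishes the proof. □

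## 5 Lower Bounds

Fingerprinting arguments attack a published subspace, and here there may be none. We obtain one by adding known rows that span the space. Their scores are private with respect to all the other rows, and they determine a subspace.

### 5.1 Clusters that no private subspace captures

Fix integers $k\le r$ and $s\ge1$. Draw $q_1,\dots,q_k$ independently and uniformly from $[-1,1]^r$. For each $j$, draw $s$ vectors in $\{-1,1\}^r$ with independent coordinates and mean $q_j$. Let $H$ be the $ks\times r$ matrix whose rows are these vectors divided by $\sqrt r$.

An $a\times b$ matrix with independent, centered entries in $[-2,2]$ has norm $O(\sqrt a+\sqrt b)$ with probability at least $0.995$ [32, Theorem 4.4.5]. Apply this to the matrix of the $q_j$, and to the matrix of deviations from them. We get an absolute integer constant $c_0$ such that the event
$$\mathcal E:\qquad\sigma_1^2(H)\le c_0s,\qquad\sigma_{k+1}^2(H)\le c_0(1+ks/r)$$
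has probability at least $0.99$.

Testing $H$ against the normalized indicator vectors of the $k$ clusters shows that $\mathbb E\sum_{i\le k}\sigma_i^2(H)\ge ks\,\mathbb E\|q_1\|^2/r=ks/3$. This sum never exceeds $ks$, so
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\le k}\sigma_i^2(H)\Big]\ge0.32\,ks.\tag{5}$$

**Lemma 13.** *If $\Pi$ is a projector of rank at most $k$ computed from $H$ with $(\epsilon,\delta)$-differential privacy, then*
$$\mathbb E\|H\Pi\|_F^2\le18\,ks\Big(\frac kr+\frac{\epsilon^2s^2}r+\delta s\Big).$$

*Proof.* Fix a cluster, with mean $q$ and sign vectors $x_1,\dots,x_s$. Let $\xi_i=x_i-q$, $\ u=\mathbb E\|\Pi q\|^2$, and $\bar\Pi(q)=\mathbb E[\Pi\mid q]$. The last of these is a polynomial in $q$. Differentiating the likelihood with respect to coordinate $t$ of $q$ gives
$$(1-q_t^2)\,\partial_t\bar\Pi=\mathbb E\Big[\Pi\sum_i\xi_{it}\ \Big|\ q\Big].$$

Integration by parts gives $\mathbb E[(1-q_t^2)\partial_th]=2\,\mathbb E[q_th]$ for every polynomial $h$. Take $h=(\bar\Pi q)_t$ and sum over $t$. Since $\operatorname{tr}\bar\Pi\le k$,
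$$2u\le k+\sum_i\mathbb E[\xi_i^T\Pi q].\tag{6}$$

Let $\Pi_i$ be the output when row $i$ is set to zero. Given $q$, it is independent of $\xi_i$, which has mean zero and covariance at most $I$. So $\xi_i^T\Pi_iq$ has mean zero. Its second moment is at most $\mathbb E\|\Pi_iq\|^2\le3u+\delta r$, by privacy.

Now apply privacy to the positive and negative parts of $\xi_i^T\Pi q$, each of which is at most $2r$. This gives
$$\mathbb E[\xi_i^T\Pi q]\le2\epsilon\,\mathbb E|\xi_i^T\Pi_iq|+4\delta r\le2\epsilon\sqrt{3u+\delta r}+4\delta r.$$
Substitute into (6), and use $2\epsilon s\sqrt{3u+\delta r}\le u+\delta r/3+3\epsilon^2s^2$. We find
$$u\le k+3\epsilon^2s^2+5\delta sr.$$

Privacy also gives $\mathbb E\|\Pi\xi_i\|^2\le3\,\mathbb E\|\Pi_i\xi_i\|^2+4\delta r\le3k+4\delta r$. Hence
$$\mathbb E\|\Pi x_i\|^2\le8k+6\epsilon^2s^2+18\delta sr.$$
Sum over the $ks$ rows and divide by $r$. □

### 5.2 Lower bound for jointly private scores

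**Theorem 14.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $A_0$ be any $m\times n$ matrix with rows of norm at most one, and let $r=r_\epsilon(A_0)$. Suppose $1\le k\le\gamma r$ and $\delta\le1/m$. For every jointly $(\epsilon,\delta)$-differentially private mechanism with output $Z\in\mathbb R^{m\times k}$, there is an $m\times n$ input $A$ with $\sigma_i(A)\le\sigma_i(A_0)$ for all $i$ such that*
$$\mathbb E\,\mathsf{loss}_k(A,Z)\ge\frac{\gamma k\sqrt r}{4\epsilon}.$$

Every such $A$ has $r_\epsilon(A)\le r$, so this matches Theorem 11(2) up to logarithmic factors.

*Proof.* Since $r\ge1/\gamma>1$, we have $\sigma_r^2(A_0)\ge\sqrt r/\epsilon$. Hence $n\ge r$ and $m\ge\|A_0\|_F^2\ge r^{3/2}/\epsilon$.

Set $s=\lceil\gamma\sqrt r/\epsilon\rceil\le2\sqrt{\gamma r}/\epsilon$ and $b=c_0s$. Let $B$ consist of $b$ stacked copies of $I_r$. For small $\gamma$ we have $br+ks\le m$. Let $A$ be $B$ stacked on $H$, padded with zeros to size $m\times n$.

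On $\mathcal E$, the matrix $A$ has rank $r$ and $\sigma_1^2(A)\le2b\le\sqrt r/\epsilon$, again for small $\gamma$. So its singular values are at most those of $A_0$. Since $B^TB=bI$,
$$\sum_{i\le k}\sigma_i^2(A)=bk+\sum_{i\le k}\sigma_i^2(H).$$

Let $Z_B$ be the scores given to the rows of $B$, and let $\Pi$ project onto the column space of $B^TZ_B$. Joint privacy makes $\Pi$ differentially private as a function of $H$.

Let $U$ be an orthonormal basis of the column space of $Z$, with blocks $U_B$ and $U_H$. Then $\Pi B^TU_B=B^TU_B$. On $\mathcal E$ we have $\|H\|_2^2\le b$, and so
$$\begin{aligned}\|P_ZA\|_F^2&=\|B^TU_B\|_F^2+\|H^TU_H\|_F^2+2\langle B^TU_B,\Pi H^TU_H\rangle\\&\le bk+2\sqrt{bk}\,\|H\Pi\|_F.\end{aligned}$$

We have $k/r\le\gamma$, $\ \epsilon^2s^2/r\le4\gamma$, and $\delta s\le s/m\le1/r\le\gamma$. By (5) and Lemma 13,
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathsf{loss}_k(A,Z)]\ge0.32\,ks-2ks\sqrt{108c_0\gamma}\ge ks/4$$
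for small $\gamma$. Some outcome of $H$ in $\mathcal E$ therefore has expected loss at least $ks/4$. □

### 5.3 Lower bound for linear encoders

**Theorem 15.** *Let $m$ be sufficiently large, $n\ge m/2$, $\ \epsilon\ge1/m$, and $\delta\le1/m^2$. For every $(\epsilon,\delta)$-differentially private mechanism that outputs a vector $w\in\mathbb R^n$, there is an $m\times n$ input $A$ with $\sigma_2(A)=O(1)$, and hence $r_\epsilon(A)=O(1)$, such that*
$$\mathbb E\,\mathsf{loss}_1(A,Aw)=\Omega\big((m/\epsilon^2)^{1/3}\big).$$

*Proof.* Take $k=1$, $\ r=\lfloor m/2\rfloor$, and $s=\lfloor\gamma(m/\epsilon^2)^{1/3}\rfloor\le\gamma m$, for a small constant $\gamma$. Let $A$ be $I_r$ stacked on $H$, padded with zeros. On $\mathcal E$ we have $\sigma_2^2(A)\le1+2c_0$.

Only the first $r$ coordinates of $w$ matter, and the loss is invariant under scaling. If these coordinates vanish, no variance is captured. We may therefore assume that $w$ is a unit vector in $\mathbb R^r$. Then $\|Aw\|\ge1$ and $\|H\|_2^2\le s$, so
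$$\|P_{Aw}A\|_F^2=\frac{\|w+H^THw\|^2}{\|Aw\|^2}\le2+2s\|Hw\|^2.$$

Lemma 13, applied to $\Pi=ww^T$, gives
$$\mathbb E\|Hw\|^2\le18\Big(\frac sr+\frac{\epsilon^2s^3}r+\delta s^2\Big)\le18(3\gamma+3\gamma^3+\gamma^2).$$
By (5), $\mathbb E[\mathbf 1_{\mathcal E}\,\mathsf{loss}_1(A,Aw)]\ge0.32s-2-252\gamma s$. This is at least $s/4$ when $\gamma$ is small and $m$ is large. □

Thus, on the simplest spectra, a linear encoder already loses as much, up to logarithmic factors, as our encoder loses on the worst.
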